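# A central limit theorem for nondegenerate Wasserstein barycenters: densities, variance inequalities and non-extendible geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a distribution on the probability measures supported in a ball of $\mathbb R^d$. Suppose that $P$ gives positive mass to measures with bounded density, and that its barycenter has a density bounded below on a convex support. We show that the variance inequality then holds if and only if moving mass out of that support has a quadratic cost. This last condition is automatic when the sampled measures live in the support. Under it, the empirical barycenter converges at the parametric rate in $W_2$ and satisfies the central limit theorem proposed by Agueh and Carlier. No regularity is required of the optimal maps: all of them may be discontinuous, and no geodesic from the barycenter to the data needs to be extendible. The proofs rest on a variance inequality in a negative Sobolev norm and on a second variation formula for nonsmooth potentials.

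## 1 Introduction

Consider the Wasserstein space $S=\mathcal P_2(\mathbb R^d)$ with its metric $W_2$, and the closed ball $\Omega$ of radius $R$ about the origin. Let $P$ be a Borel probability measure on $S$, concentrated on the set $\mathcal P(\Omega)$ of measures supported in $\Omega$. Let $\mu_1,\dots,\mu_n$ be independent with law $P$, and let $P_n$ be their empirical distribution. A barycenter $b^*$ and an empirical barycenter $b_n$ are minimizers over $S$ of

$$F(b)=\int_S W_2(\mu,b)^2\,dP(\mu)\qquad\text{and}\qquad F_n(b)=\frac1n\sum_{i=1}^nW_2(\mu_i,b)^2 .$$

They exist and belong to $\mathcal P(\Omega)$, and $b_n$ is consistent when $b^*$ is unique (Agueh and Carlier, 2011; Le Gouic and Loubes, 2017). This paper concerns the speed of this convergence and its limit law.

Ahidar-Coutrix, Le Gouic and Paris (2018) based their convergence rates on a variance inequality, whose strongest form is the following.

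**Assump. (A1):** There is $K>0$ such that $W_2(b,b^*)^2\le K\,(F(b)-F(b^*))$ for all $b\in S$.

They derived (A1) from the extendibility of the geodesics joining $b^*$ to the data, which they identified with strong convexity of the Brenier potentials. Chewi et al. (2020) showed that a positive average modulus of strong convexity is enough. The entropy method then gives a rate that deteriorates with $d$. Le Gouic et al. (2023) reached the rate $1/n$ for $W_2^2$, with dimension-free constants, when the Hessians of all potentials lie between $\alpha I$ and $\beta I$ with $\beta-\alpha<1$. Carlier, Delalande and Mérigot (2024) assumed nothing on the potentials or on $b^*$. From two-sided density bounds and geometric conditions on the sampled measures, they obtained $\mathbb EW_2(b_n,b^*)\lesssim n^{-1/30}$.

As for the limit law, Agueh and Carlier (2017) asked whether the optimal map from $b^*$ to $b_n$ satisfies a central limit theorem in $L^2(b^*)$. Positive answers are available in explicit situations, notably on the line (see also Panaretos and Zemel, 2016) and for Gaussian measures (Kroshnin et al., 2021). Carlier, Eichinger and Kroshnin (2021) proved a central limit theorem for barycenters with an entropic penalty. They linearize the Monge–Ampère equation, which requires smooth maps.

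We obtain (A1), the parametric rate and the central limit theorem in every dimension, without a penalty and without regularity of the maps. Our main hypothesis is that $b^*$ has a density bounded below on a convex support. This is a real restriction, since barycenters of measures with convex supports need not have convex support (Santambrogio and Wang, 2016). It is natural in the deformation model of statistics, where $b^*$ is a template and the data are its images under random monotone maps. We do not treat degenerate barycenters, and our constants depend on $d$.

Section 2 states the convergence results. Section 3 shows that bounded densities can take the place of extendible geodesics in the variance inequality. Section 4 shows that $F$ has a Hessian at $b^*$, however rough the data are. Proofs are in Section 5, and Appendix A lists the classical facts that they use.

## 2 Convergence results

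Let $S_M$ be the closed set of measures in $\mathcal P(\Omega)$ with density at most $M$. We identify a measure with its density.

**Assump. (A2):** There are $M,p>0$ such that $P(S_M)\ge p$.

**Assump. (A3):** The support $D$ of $b^*$ is convex, and $b^*$ has a density $\rho$ with $\rho\ge m>0$ on $D$.

**Assump. (A4):** There is $\kappa>0$ such that, for all $b\in S$,
$$F(b)-F(b^*)\ge\kappa\,\delta(b)^2,\qquad\text{where}\quad\delta(b)^2:=\int\operatorname{dist}(y,D)^2\,db(y).$$

Under (A2), the barycenter is unique and has a bounded density (Kim and Pass, 2017; see also Theorem 5). Assumption (A4) is necessary for (A1), because $\delta(b)\le W_2(b,b^*)$.

**Theorem 1.** *Suppose that (A2), (A3) and (A4) hold. Then, for all $n\ge1$ and $\tau>0$,*
$$F(b_n)-F(b^*)\le W_2(b_n,b^*)^2\le C\,\frac{1+\tau}{n}$$
*with probability at least $1-2e^{-\tau}$, where $C$ depends only on $d,R,M,p,D,m,\kappa$.*

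Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\rho)=L^2(\rho;\mathbb R^d)$. The tangent space at $b^*$ is the closed subspace
$$\mathrm{Tan}=\{\nabla g:\ g\in H^1(D^\circ)\}.$$
For $\mu\in\mathcal P(\Omega)$, let $T_\mu=\nabla\varphi_\mu$ be the Brenier map from $\rho$ to $\mu$, and set $\log\mu=T_\mu-\mathrm{id}\in\mathrm{Tan}$. This vector is centered under $P$ (Lemma 11). Hence
$$Z_n:=\frac1{\sqrt n}\sum_{i=1}^n\log\mu_i$$
converges in law to a centered Gaussian vector $Z\in\mathrm{Tan}$ with the covariance of $\log\mu_1$. The following is our main result.

**Theorem 2.** *Suppose that (A2), (A3) and (A4) hold. Then the operator $\mathcal H$ of Definition 7 has a bounded inverse on $\mathrm{Tan}$, and*
$$\big\|\sqrt n\,\log b_n-\mathcal H^{-1}Z_n\big\|\to0\quad\text{in probability.}$$
*Moreover, in law,*
$$\sqrt n\,(T_{b_n}-\mathrm{id})\to\mathcal H^{-1}Z\ \text{ in }L^2(\rho),\qquad nW_2(b_n,b^*)^2\to\|\mathcal H^{-1}Z\|^2,$$
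$$n\,(F(b_n)-F(b^*))\to\langle\mathcal H^{-1}Z,Z\rangle .$$

In the two examples below, $\rho$ is any density on a convex body $D$ that is bounded above and away from zero.

**Example 3 (Warping of a convex domain).** Let $T$ be a random gradient of a convex function, with $T(D)\subset D$ and $\mathbb ET=\mathrm{id}$ almost everywhere. Let $P$ be the law of $T_\#\rho$. Then $\rho$ is a barycenter and (A4) holds with $\kappa=1$. Theorems 1 and 2 therefore apply as soon as $T_\#\rho$ has a bounded density with positive probability. The remaining observations may be singular or discrete. A bounded centered random translation may be added to $T$.

**Example 4 (No extendible geodesic).** Let $d\ge2$, and translate the lattice $4r\mathbb Z^d$ by a vector uniform in a period cell. On the ball of radius $r$ about each lattice point $z$, set
$$T(y)=z+\frac{y-z}{|y-z|}\Big(\frac{r^d+|y-z|^d}{2}\Big)^{1/d},$$
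and let $T(y)=y$ elsewhere. The law of $T_\#\rho$ has barycenter $\rho$ and satisfies (A2), (A3) and (A4). For small $r$, every map $T$ is discontinuous in $D^\circ$ and no potential is strongly convex. So none of the geodesics from $b^*$ to the data can be extended past its endpoint.

## 3 Densities and variance inequalities

For a signed measure $\sigma$ of total mass zero, let
$$\|\sigma\|_{-1}=\sup\Big\{\int f\,d\sigma:\ f\in C_c^\infty(\mathbb R^d),\ \int|\nabla f|^2dy\le1\Big\}.$$
The next result makes no assumption on the barycenter. This allows us to apply it to $P_n$ as well as to $P$.

**Theorem 5.** *Suppose that (A2) holds. Then $b^*$ is unique and has density at most $C_dM/p^d$. For every $L>0$ there is $C=C(d,M,p,L)$ such that*
$$\|b-b^*\|_{-1}^2\le C\,(F(b)-F(b^*))\qquad\text{for all }b\in S_L.$$

For $P=\delta_\mu$, this reduces to an inequality of Loeper (2006). In general, the Hessians of the potentials average to the identity on the support of $b^*$. On each ball, most potentials therefore have a gradient of small oscillation, although no single potential need be good on all balls. We split a test function into localized pieces and assign each piece to the measures that are good where it lives.

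**Theorem 6.** *Suppose that (A2) and (A3) hold. Then (A1) and (A4) are equivalent.*

## 4 Second variation without extendible geodesics

In this section, $b^*$ is a barycenter satisfying (A3), with $\rho$ bounded. The Hessian $A_\mu=\nabla^2\varphi_\mu$ is a finite measure on $D^\circ$ with values in the positive semidefinite matrices. It may have jump and Cantor parts, and it may vanish on open sets. Since $\log\mu$ is centered,
$$\int A_\mu(dy)\,dP(\mu)=I\,dy. \tag{4.1}$$

Let $\mathbb L$ be the Hilbert space of Borel fields $a=(a_\mu(y))$, modulo null fields, for which
$$\|a\|^2=\int\!\!\int_{D^\circ}\rho(y)\;a_\mu(y)\cdot A_\mu(dy)\,a_\mu(y)\;dP(\mu)<\infty .$$
By (4.1), the fields that do not depend on $\mu$ form an isometric copy of $L^2(\rho)$. Let $\Lambda$ be the orthogonal projection onto this copy.

A *test family* $\zeta=(\zeta_\mu)$ is a difference of two Borel families of convex functions on $\mathbb R^d$, whose Lipschitz constants and values at $0$ are uniformly bounded. We check in Section 5.6 that there is a unique $\alpha(\zeta)\in\mathbb L$ such that, as distributions on $D^\circ$,
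$$\nabla(\zeta_\mu\circ T_\mu)=A_\mu\,\alpha(\zeta)_\mu\qquad\text{for $P$-almost every }\mu. \tag{4.2}$$
For smooth data, $\alpha(\zeta)_\mu=\nabla\zeta_\mu\circ T_\mu$.

**Definition 7.** Let $\mathbb H$ be the closure in $\mathbb L$ of the fields $\alpha(\zeta)$, and let $\Pi$ be the orthogonal projection onto $\mathbb H$. For $u\in\mathrm{Tan}$, set $\mathcal Hu=\Lambda\Pi u$.

Averaging (4.2) gives
$$\Lambda\alpha(\zeta)=\nabla\int\zeta_\mu\circ T_\mu\,dP(\mu). \tag{4.3}$$
Thus $\mathcal H$ maps $\mathrm{Tan}$ into itself. It is self-adjoint, with $\langle\mathcal Hu,u\rangle=\|\Pi u\|^2\le\|u\|^2$.

**Theorem 8.** *Suppose that (A3) holds and that $\rho$ is bounded. If $u_t\to u\in\mathrm{Tan}$ in $L^2(\rho)$ as $t\downarrow0$, then*
$$F\big((\mathrm{id}+tu_t)_\#\rho\big)=F(\rho)+t^2\langle\mathcal Hu,u\rangle+o(t^2).$$

**Remark 9.** For smooth and strongly convex potentials, $\mathcal Hu=\int\nabla v_\mu\,dP(\mu)$, where $v_\mu$ solves the Neumann problem $\operatorname{div}(\rho A_\mu^{-1}\nabla v_\mu)=\operatorname{div}(\rho u)$. This is the usual linearized Monge–Ampère equation. Definition 7 keeps a meaning when $A_\mu$ is neither a function nor invertible.

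## 5 Proofs

We write $q(y)=|y|^2/2$, abbreviate $\int\xi_\mu\,dP(\mu)$ to $P\xi$, and often omit the index $\mu$. The letter $C$ denotes constants that do not depend on $n$, $t$, $\mu$ or $b$. Facts (F1)–(F7) are stated in Appendix A. Sections 5.4–5.6 do not use Theorems 1 and 2.

### 5.1 Proof of Theorem 1

We begin with three lemmas that are used throughout.

**Lemma 10.** *Let $(\varphi_\mu)$ be any Borel family of convex functions on $\mathbb R^d$ such that $w:=q-P\varphi$ is finite and nonnegative. If $w(z)\le r^2$, then*
$$P\operatorname{diam}\partial\varphi(B(z,r))\le C_d\,r.$$

*Proof.* Put $h=2\sqrt d\,r$ and $s_\mu=\sum_{i\le d}[\varphi_\mu(z+he_i)+\varphi_\mu(z-he_i)-2\varphi_\mu(z)]$. Then $Ps\le d(h^2+2r^2)$. Subtract from $\varphi_\mu$ a supporting affine function at $z$. The result is nonnegative, and it is at most $s_\mu$ on the convex hull of the points $z\pm he_i$. This hull contains $B(z,2r)$. Its subgradients on $B(z,r)$ therefore have norm at most $s_\mu/r$. ∎

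Assume now that (A3) holds and $\rho$ is bounded. Normalize the Brenier potentials by $\int\varphi_\mu\,d\rho=\int q\,d\rho$. For a function $\theta$ on $D$, write $\theta^*(x)=\sup_{y\in D}(x\cdot y-\theta(y))$, and let $\psi_\mu=\varphi_\mu^*$. Extend $\varphi_\mu$ to $\mathbb R^d$ by
$$\varphi_\mu(y)=\max_{x\in\operatorname{supp}\mu}(x\cdot y-\psi_\mu(x)).$$
This is the supremum of the tangent planes at points of differentiability in $D^\circ$. It is therefore the smallest convex extension, and it is $R$-Lipschitz. The gap
$$\beta_\mu(x,y)=\psi_\mu(x)+\varphi_\mu(y)-x\cdot y$$
is nonnegative if $x\in\operatorname{supp}\mu$ or $y\in D$. Let $\mathcal B_\mu(b)\ge0$ be the least integral of $\beta_\mu$ over the couplings of $\mu$ and $b$. Expanding the square gives
$$\tfrac12W_2(\mu,b)^2-\tfrac12W_2(\mu,\rho)^2=\int(q-\varphi_\mu)\,d(b-\rho)+\mathcal B_\mu(b). \tag{5.1}$$

**Lemma 11.** *We have $PT=\mathrm{id}$ almost everywhere on $D$. The function $w=q-P\varphi$ vanishes on $D$ and is nonnegative. Under (A4), $w\ge\frac\kappa2\operatorname{dist}(\cdot,D)^2$.*

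*Proof.* Since $F((PT)_\#\rho)\le P\|PT-T\|^2=F(\rho)-\|PT-\mathrm{id}\|^2$, we get $PT=\mathrm{id}$, and so $w=0$ on $D$.

Fix $y\in\mathbb R^d$ and let $b_s=(1-s)\rho+s\delta_y$. Let $\theta_s$ be a convex $R$-Lipschitz optimal potential from $b_s$ to $\mu$, normalized like $\varphi$. Kantorovich duality gives
$$\mathcal B(b_s)\le\int(\varphi-\theta_s)\,d(b_s-\rho)=s\,(\varphi-\theta_s)(y).$$
By (F1), every limit point of $\theta_s$ as $s\to0$ is a convex extension of $\varphi|_D$, and hence dominates $\varphi$. Thus $\mathcal B(b_s)/s\to0$ boundedly, and (5.1) yields $(F(b_s)-F(\rho))/s\to2w(y)$. Both inequalities follow. ∎

Coupling through $\rho$ and using $PT=\mathrm{id}$, we also obtain
$$0\le F((\mathrm{id}+u)_\#\rho)-F(\rho)\le\|u\|^2\qquad\text{for all }u\in L^2(\rho). \tag{5.2}$$

Next we fold $\Omega$ into $D$. Fix $z_0\in D^\circ$, and let $j$ be the gauge of $D$ centered at $z_0$. Let $\pi(y)=y$ on $D$ and $\pi(y)=z_0+(y-z_0)/j(y)^2$ elsewhere. For $b\in S_L$, put $\tilde b=\pi_\#b$ and define $U(b)\in\mathrm{Tan}$ by
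$$\langle U(b),\nabla g\rangle=\int g\,d(\tilde b-\rho),\qquad g\in H^1(D^\circ).$$

A *perturbation* is a bounded function $\sigma$ on $D$ with zero integral. For small $t>0$, we write $\rho_t=\rho+t\sigma$ and $U(\rho_t)=tu_\sigma$. The vectors $u_\sigma$ are dense in $\mathrm{Tan}$, since a function orthogonal to all perturbations is constant.

**Lemma 12.** *For $b,b'\in S_L$,*
$$|\pi(y)-y|\le C\operatorname{dist}(y,D)\ \text{ on }\Omega,\qquad W_2(b,\tilde b)+\|b-\tilde b\|_{-1}\le C\delta(b),$$
$$\|U(b)-U(b')\|\le C\big(\|b-b'\|_{-1}+\delta(b)+\delta(b')\big),\qquad W_2(b,\rho)\le2\|U(b)\|+C\delta(b).$$
*If $b^t\in S_L$, $\delta(b^t)=o(t)$ and $U(b^t)/t\to u$, then $\log b^t/t\to u$ in $L^2(\rho)$.*

*Proof.* The first bound holds because $j$ is Lipschitz. The map $\pi$ is bi-Lipschitz on $\Omega\setminus D$, so $\tilde b\in S_{CL}$. The other three bounds then follow from (F3), (F5) and (F4), respectively.

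For the last assertion, take any perturbation $\sigma$ and apply (F4) to the pairs $(\rho,\rho_t)$ and $(\rho_t,\tilde b^t)$. This gives
$$\limsup W_2(b^t,\rho)/t\le\|u_\sigma\|+2\|u-u_\sigma\|.$$
Hence $\limsup\|\log b^t\|/t\le\|u\|$. For smooth $g$, the integral $\int g\,d(b^t-\rho)$ equals both $\langle\nabla g,\log b^t\rangle+O(t^2)$ and $t\langle\nabla g,u\rangle+o(t)$. So $\log b^t/t$ converges weakly to $u$ in $\mathrm{Tan}$. The bound on the norms makes the convergence strong. ∎

*Proof of Theorem 1.* Let $G_n=\sqrt n\,(P_n-P)\varphi$, so that $\nabla G_n=Z_n$ on $D$. By (5.1),
$$N_n(b):=\frac n2\,(F_n(b)-F_n(\rho))=n\int w\,db-\sqrt n\int G_n\,d(b-\rho)+nP_n\mathcal B(b). \tag{5.3}$$
The event $E_n=\{P_n(S_M)\ge p/2\}$ has probability at least $1-e^{-np/8}$. On this event, Theorem 5 applies to $P_n$. With $L=C_dM(2/p)^d$, it gives $b_n\in S_L$ and
$$n\|b-b_n\|_{-1}^2\le C\,(N_n(b)-N_n(b_n))\qquad\text{for all }b\in S_L. \tag{5.4}$$
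Take $b=\rho$, and use $\mathcal B\ge0$, Lemma 11 and (F5):
$$n\|b_n-\rho\|_{-1}^2+n\delta(b_n)^2\le C\,\|\nabla G_n\|_{L^2(\Omega)}\,\sqrt n\,\|b_n-\rho\|_{-1}.$$
Together with Lemma 12, this shows that on $E_n$,
$$\sqrt n\,\big(\|b_n-\rho\|_{-1}+\delta(b_n)+\|U(b_n)\|+W_2(b_n,\rho)\big)\le C\,\|\nabla G_n\|_{L^2(\Omega)}. \tag{5.5}$$

Now $\nabla G_n$ is a normalized sum of bounded, centered, independent vectors in $L^2(\Omega)$. By the bounded differences inequality, its norm is at most $C(1+\sqrt\tau)$ with probability at least $1-e^{-\tau}$. This proves the bound on $W_2$ for $\tau\le np/8$. For larger $\tau$, it follows from $W_2\le2R$. The first inequality of the theorem is (5.2). ∎

### 5.2 Proof of Theorem 2

The following lemma is proved in Section 5.6.

**Lemma 13.** *Suppose that (A3) holds and that $\rho$ is bounded.*

*(a) For every perturbation $\sigma$, we have $P\mathcal B(\rho_t)/t^2\to\frac12\|\Pi u_\sigma\|^2$ as $t\downarrow0$.*

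*(b) For each $\alpha$ in a dense subset of $\mathbb H$ and all small $t>0$, there are Lipschitz functions $v_{t,\mu}$ on $\Omega$ and numbers $e_{t,\mu}$, Borel in $\mu$, such that*
$$\mathcal B_\mu(b)\ge t\int v_{t,\mu}\,d(b-\rho)-e_{t,\mu}\qquad\text{for all }b\in\mathcal P(\Omega), \tag{5.6}$$
$$Pe_t/t^2\to\tfrac12\|\alpha\|^2,\qquad\nabla Pv_t\to\Lambda\alpha\ \text{ in }L^2(\rho). \tag{5.7}$$
*In addition, with $C$ depending on $\alpha$, for $y\in\Omega$ and $y'\in D$,*
$$0\le e_{t,\mu}\le Ct,\qquad\|\nabla v_{t,\mu}\|_{L^2(\Omega)}^2\le C/t,\qquad|Pv_t(y)-Pv_t(y')|\le C(|y-y'|+t). \tag{5.8}$$

By Theorem 6, (A1) holds. Apply it to $\rho_t$, and use Lemma 12 and Lemma 13(a). This gives $\|u_\sigma\|^2\le K\|\Pi u_\sigma\|^2$. By density, $\mathcal H\ge K^{-1}I$.

From now on, $t=n^{-1/2}$ and we work on $E_n$. Set $u_n=\sqrt n\,U(b_n)$. The left side of (5.5) is bounded in probability.

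*Step 1: mass outside $D$.* Since $b_n\in S_L$, we have $b_n(D^c)\le Cr+\delta(b_n)^2/r^2$ for all $r\in(0,1)$. So $b_n(D^c)=o_{\mathbb P}(1)$, and the Cauchy–Schwarz inequality gives
$$\sqrt n\int_{D^c}\big(|y-\pi(y)|+t\big)\,db_n(y)=o_{\mathbb P}(1). \tag{5.9}$$
Hence $\sqrt n\int g\,d(b_n-\tilde b_n)=o_{\mathbb P}(1)$ for each Lipschitz $g$. Also, $\sqrt n\|b_n-\tilde b_n\|_{-1}=O_{\mathbb P}(1)$, and $G_n$ is tight in $H^1(\Omega)$, where Lipschitz functions are dense. Therefore
$$\sqrt n\int G_n\,d(b_n-\rho)=\langle Z_n,u_n\rangle+o_{\mathbb P}(1). \tag{5.10}$$

*Step 2: value of a competitor.* Fix a perturbation $\sigma$. By convexity in $t$, we have $0\le\mathcal B_\mu(\rho_t)\le Ct$. The variance of $nP_n\mathcal B(\rho_t)$ is thus at most $Cnt\,P\mathcal B(\rho_t)=O(t)$. By Lemma 13(a),
$$N_n(\rho_t)=\tfrac12\|\Pi u_\sigma\|^2-\langle Z_n,u_\sigma\rangle+o_{\mathbb P}(1). \tag{5.11}$$

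*Step 3: lower bound at $b_n$.* Fix $\alpha$ as in Lemma 13(b). The same variance bound shows that $nP_ne_t\to\frac12\|\alpha\|^2$ in probability. By (5.8),
$$\mathbb E\|\nabla(P_n-P)v_t\|_{L^2(\Omega)}^2\le C/(nt)\to0 .$$
By (F5), we may therefore replace $P_nv_t$ by $Pv_t$ in $\sqrt n\int P_nv_t\,d(b_n-\rho)$, up to $o_{\mathbb P}(1)$. By (5.8) and (5.9), we may then replace $b_n$ by $\tilde b_n$. Combining (5.3), (5.6), (5.7) and (5.10), we get
$$N_n(b_n)\ge n\int w\,db_n+\langle\Lambda\alpha-Z_n,u_n\rangle-\tfrac12\|\alpha\|^2-o_{\mathbb P}(1). \tag{5.12}$$

*Step 4: conclusion.* Choose a compact set $\mathcal K\subset\mathrm{Tan}$ and a number $r$ such that $\mathcal H^{-1}Z_n\in\mathcal K$ and $\|u_n\|\le r$, with probability as close to one as we wish for large $n$. Given $\varepsilon\in(0,1)$, cover $\mathcal K$ by finitely many balls of radius $\varepsilon$ centered at vectors $u_\sigma$. For each center, choose $\alpha$ as in Lemma 13(b) with $\|\alpha-\Pi u_\sigma\|\le\varepsilon$.

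Suppose that $\mathcal H^{-1}Z_n$ lies in the ball about $u_\sigma$. Then $\|Z_n-\Lambda\Pi u_\sigma\|\le\varepsilon$ and $\|Z_n-\Lambda\alpha\|\le2\varepsilon$. Subtracting (5.12) from (5.11) gives
$$N_n(\rho_t)-N_n(b_n)+n\int w\,db_n\le C_{\mathcal K,r}\,\varepsilon+o_{\mathbb P}(1).$$
By (5.4) and Lemmas 11 and 12, the left side is at least a constant multiple of $\|u_n-u_\sigma\|^2+n\delta(b_n)^2$. Since $\varepsilon$ is arbitrary,
$$u_n-\mathcal H^{-1}Z_n\to0\qquad\text{and}\qquad\sqrt n\,\delta(b_n)\to0$$
in probability. The last assertion of Lemma 12 and the extended continuous mapping theorem give $\sqrt n\log b_n-u_n\to0$ in probability. The first two limit laws follow, and the third follows from Theorem 8 in the same way. ∎

### 5.3 Proofs for Examples 3 and 4

Identity (5.1) does not require $\rho$ to be a barycenter, and $w=0$ on $D$ in both examples. It is therefore enough to bound $w$ from below.

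In Example 3, let $\bar y$ be the projection of $y$ on $D$. Since $\operatorname{supp}\mu\subset D$, we have $\varphi_\mu(y)\le\varphi_\mu(\bar y)+\bar y\cdot(y-\bar y)$. Averaging gives $w(y)\ge\frac12|y-\bar y|^2$. A centered translation does not change $w$.

In Example 4, $T$ is injective away from the lattice, with Jacobian $\frac12$ or $1$. This gives (A2). Moreover, $T=\nabla\Phi$, where $\Phi$ is convex and $\Phi-q$ is a uniform random translate of a periodic Lipschitz function. We may normalize $\Phi$ so that $\mathbb E\Phi=q$. Then
$$w(y)=\mathbb E\inf_{y'}\big[\Phi(y)-\Phi(y')-T(y')\cdot(y-y')\big],$$
where $y'$ ranges over the points of differentiability in $D^\circ$.

The bracket is nonnegative and at least $\frac12|y-y'|^2-C|y-y'|$. With a positive probability independent of $y$, the point $y$ is at distance at least $2r$ from the lattice. In that case, the bracket is also at least $\frac12\min(|y-y'|,r)^2$. This proves (A4). Finally, the radial derivative of $T$ tends to $0$ at each lattice point, which rules out strong convexity. ∎

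### 5.4 Proof of Theorem 5

We first treat $P=\sum_i\lambda_i\delta_{\mu_i}$ with finite support. Take $(X_i)$ and $(\psi_i)$ as in (F2), and let $b^*$ be the law of $Y=\sum\lambda_iX_i$. In this subsection only, set
$$\varphi_i(y)=\max_{x\in\Omega}(x\cdot y-\psi_i(x)),$$
and define $\beta_i$, $\mathcal B_i$ and $w$ from these functions as before. Then $w\ge0$ on $\mathbb R^d$, and $w(Y)+\sum\lambda_i\beta_i(X_i,Y)=0$ almost surely. All the terms of this sum therefore vanish, and
$$\mathcal E:=\tfrac12(F(b)-F(b^*))=\int w\,db+\sum_i\lambda_i\mathcal B_i(b). \tag{5.13}$$
In particular, $b^*$ is a barycenter.

Let $z\in\operatorname{supp}b^*$ and $r>0$. By Lemma 10, some $\mu_i\in S_M$ satisfies $\operatorname{diam}\partial\varphi_i(B(z,r))\le C_dr/p$. Since $X_i\in\partial\varphi_i(Y)$, we get $b^*(B(z,r))\le C_dM(r/p)^d$. This is the density bound.

The next lemma concerns a single index $i$, which we omit. We write $2B$ for the ball with the same center as $B$ and twice its radius.

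**Lemma 14.** *Let $\mu\in S_M$. Let $B_l$ be finitely many closed balls with radii $r_l$, and let $a_l,\Gamma>0$. Let $g$ be a Lipschitz function on $\mathbb R^d$, and suppose that:*

*(i) for all $y,y'$,*
$$|g(y)-g(y')|^2\le|y-y'|\sum_{l:\ \{y,y'\}\cap B_l\ne\emptyset}a_l\operatorname{length}([y,y']\cap B_l);$$

*(ii) $g$ is $\Gamma r_l$-Lipschitz on $2B_l$, and $\operatorname{diam}\partial\varphi(2B_l)\le\Gamma r_l$.*

*Then $\int g\,d(b-b^*)\le\mathcal B(b)+C_d\,\Gamma^{d-1}M\sum_la_lr_l^d$.*

*Proof.* Let $\Omega'$ be a ball containing $\Omega$ and all the $2B_l$. Put
$$h_{x,s}(y)=x\cdot y-\varphi(y)+sg(y),\qquad\Psi(x,s)=\max_{\Omega'}h_{x,s}.$$
For Lebesgue-almost every $x$, the function $h_{x,0}$ has a unique maximizer $y(x)$. Since $\beta(X,Y)=0$, we have $y(X)=Y$ and $\Psi(X,0)=\psi(X)$ almost surely. Also, $g(y)\le\beta(x,y)+\Psi(x,1)-\psi(x)$ on $\Omega^2$. Hence
$$\int g\,d(b-b^*)\le\mathcal B(b)+M\int_\Omega I(x)\,dx,\qquad I(x):=\Psi(x,1)-\Psi(x,0)-g(y(x))\ge0 .$$

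We use the standard soft maximum $\Psi_\varepsilon(x,s)=\varepsilon\log\int_{\Omega'}e^{h_{x,s}/\varepsilon}$. Let $V,V'$ be independent, with density proportional to $e^{h_{x,s}/\varepsilon}$ on $\Omega'$. For almost every $x$,
$$I(x)=\lim_{\varepsilon\to0}\int_0^1(1-s)\,\partial_s^2\Psi_\varepsilon(x,s)\,ds,\qquad\partial_s^2\Psi_\varepsilon=\frac1{2\varepsilon}\mathbb E|g(V)-g(V')|^2 .$$
By (i), $\partial_s^2\Psi_\varepsilon\le\sum_la_lJ_l$, where
$$J_l=\frac1{2\varepsilon}\,\mathbb E\Big[\mathbf 1_{\{V,V'\}\cap B_l\neq\emptyset}\;|V-V'|\operatorname{length}([V,V']\cap B_l)\Big].$$

Fix $x_l\in\partial\varphi(B_l)$. Suppose first that $|x-x_l|\ge3\Gamma r_l$. By (ii), moving a point of $B_l$ by $r_l$ in the direction of $x-x_l$ increases $h_{x,s}$ by at least $\Gamma r_l^2$. So $\mathbb P(V\in B_l)\le e^{-\Gamma r_l^2/\varepsilon}$, and $J_l\to0$ uniformly in such $x$ and in $s\in[0,1]$.

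For the other values of $x$, let $\mathrm{pr}$ be the projection onto $B_l$. It is monotone and equals the identity on $B_l$. Hence
$$|y-y'|\operatorname{length}([y,y']\cap B_l)\le(\mathrm{pr}\,y-\mathrm{pr}\,y')\cdot(y-y').$$
It follows that $J_l\le\operatorname{div}_x\mathbb E[\mathrm{pr}\,V]$. This vector field takes values in $B_l$. By the divergence theorem, the integral of $J_l$ over $B(x_l,3\Gamma r_l)$ is at most $C_d\,r_l(\Gamma r_l)^{d-1}$. Fatou's lemma completes the proof. ∎

*Decomposition of a test function.* Fix $f\in C_c^\infty(\mathbb R^d)$ and let $\sigma=b-b^*$. We use the Lipschitz truncation of Acerbi and Fusco (1984) at all dyadic levels.

Let $H$ be the maximal function of $|\nabla f|$, and let $O_k=\{H>2^k\}$ for $k\in\mathbb Z$. By (F6), the restriction of $f$ to $O_k^c$ has a $C2^k$-Lipschitz extension $f^{(k)}$. We have $f^{(k)}=f$ for large $k$, and $\int f^{(k)}d\sigma\to0$ as $k\to-\infty$. The difference $f^{(k+1)}-f^{(k)}$ vanishes outside $O_k$. Multiply it by a Whitney partition of unity of $O_k$.

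This yields functions $f_l$, each with a level $k_l$, such that $f_l$ is $C2^{k_l}$-Lipschitz and is supported in a Whitney ball $B_l$ of $O_{k_l}$. The integral $\int f\,d\sigma$ is a limit of finite sums of the $\int f_l\,d\sigma$. The radii $r_l$ satisfy
$$\sum_l4^{k_l}r_l^d\le C\sum_k4^k|O_k|\le C\int|\nabla f|^2. \tag{5.14}$$
Fix a finite set of indices and divide it into three classes.

*Class 1: $2^{k_l}>r_l$.* Since $\sigma$ has a bounded density, $|\int f_l\,d\sigma|\le C2^{k_l}r_l^{d+1}\le C4^{k_l}r_l^d$.

*Class 2: $2^{k_l}\le r_l$, and $w\ge r_l^2$ on $B_l$.* At a point $y$, each level contributes a bounded number of terms, and these satisfy $2^{k_l}\le r_l\le\sqrt{w(y)}$. Summing a geometric series gives $\sum|f_l|\le Cw$. As $\int w\,db^*=0$, this class contributes at most $C\int w\,db$.

*Class 3: $2^{k_l}\le r_l$, and $w<r_l^2$ at some point of $B_l$.* By Lemma 10 and Markov's inequality, there is $\Gamma=\Gamma(d,p)$ such that
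$$I_l=\{i:\ \mu_i\in S_M,\ \operatorname{diam}\partial\varphi_i(2B_l)\le\Gamma r_l\}$$
has weight $\lambda(I_l)\ge p/2$. Summing over this class, define
$$g_i=\sum_{l:\ i\in I_l}\frac{f_l}{\lambda(I_l)},\qquad\text{so that}\qquad\sum_i\lambda_ig_i=\sum_lf_l .$$

We check the hypotheses of Lemma 14 for $g_i$ and the balls with $i\in I_l$. Only balls containing $y$ or $y'$ contribute to $g_i(y)-g_i(y')$. By bounded overlap at each level, every finite subfamily satisfies
$$\Big(\sum2^{k_l}\mathbf 1_{B_l}\Big)^2\le C\sum4^{k_l}\mathbf 1_{B_l}.$$
The Cauchy–Schwarz inequality along $[y,y']$ then gives (i), with $a_l=C4^{k_l}$.

For (ii), suppose that a ball $B_{l'}$ of this class contains a point $y\in2B_l$. If $k_{l'}\le k_l$, then $2^{k_{l'}}\le r_l$. If $k_{l'}>k_l$, then
$$2^{k_{l'}}\le r_{l'}\le\operatorname{dist}(y,O_{k_{l'}}^c)\le\operatorname{dist}(y,O_{k_l}^c)\le Cr_l .$$
Summing over levels gives $|\nabla g_i|\le Cr_l$ on $2B_l$. So (ii) holds after enlarging $\Gamma$.

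Apply Lemma 14, average over $i$, and add the three classes. By (5.13) and (5.14),
$$\int f\,d\sigma\le C\Big(\mathcal E+\int|\nabla f|^2\Big).$$
Optimizing over multiples of $f$ gives $\|\sigma\|_{-1}^2\le C\mathcal E$.

*General $P$.* Approximate $P$ weakly by finitely supported measures that give $S_M$ the same mass. Their functionals converge to $F$ uniformly on the compact set $\mathcal P(\Omega)$. A limit point $b^*$ of their barycenters is a barycenter of $P$, and it inherits the density bound and the inequality.

For any $b\in\mathcal P(\Omega)$, this applies to $\frac12(P+\delta_b)$ as well. That measure thus has a barycenter $b'$ with density at most $C_dM(2/p)^d$, and
$$F(b')+W_2(b',b)^2\le F(b). \tag{5.15}$$
If $b$ is a barycenter of $P$, then $b=b'$. So $b$ has a bounded density, and the inequality forces $b=b^*$. ∎

### 5.5 Proof of Theorem 6

We have already noted that (A1) implies (A4). Assume (A4), and let $b\in S$. The image $\hat b$ of $b$ under the projection onto $\Omega$ satisfies $F(\hat b)+W_2(\hat b,b)^2\le F(b)$. Applying (5.15) to $\hat b$, we find $b'\in S_L$, with $L$ independent of $b$, such that
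$$F(b')\le F(b)\qquad\text{and}\qquad W_2(b,b')^2\le2\,(F(b)-F(b^*)).$$
By Lemma 12, Theorem 5 and (A4),
$$W_2(b',b^*)^2\le C\big(\|b'-b^*\|_{-1}^2+\delta(b')^2\big)\le C\,(F(b')-F(b^*)).$$
The triangle inequality gives (A1). ∎

### 5.6 Proofs of Lemma 13 and Theorem 8

*The chain rule.* Let $\mathfrak m=P(d\mu)\operatorname{tr}A_\mu(dy)$, a finite measure, and write $P(d\mu)A_\mu(dy)=\hat A\,d\mathfrak m$. Let $a$ be a finite sum of fields $\mathbf 1_E(\mu)a'(y)$, with $E$ Borel and $a'\in C_c^\infty(D^\circ)$. Mollifying $T$ and $\zeta$ gives
$$\Big|P\int\zeta(T)\operatorname{div}a\,dy\Big|\le\sup_\mu\operatorname{Lip}(\zeta_\mu)\int|\hat Aa|\,d\mathfrak m .$$
By the Hahn–Banach theorem in $L^1(\mathfrak m)$, there is a *bounded* field $\alpha(\zeta)$ such that
$$-P\int\zeta(T)\operatorname{div}a\,dy=\langle\alpha(\zeta),a/\rho\rangle.$$
This is (4.2). The fields $a/\rho$ are dense in $\mathbb L$. This gives uniqueness, and also the following continuity property.

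(C) If $\zeta^k\circ T\to\zeta\circ T$ in $L^1(P\otimes\rho)$ and $\alpha(\zeta^k)$ is bounded in $\mathbb L$, then $\alpha(\zeta^k)\rightharpoonup\alpha(\zeta)$.

*An identity for dual pairs.* A *dual pair* consists of a uniformly bounded Borel family $\theta$ of functions on $D$ and a test family $\zeta$, such that
$$\gamma(x,y):=\psi(x)+\zeta(x)+\theta(y)-x\cdot y\ge0\qquad\text{on }\mathbb R^d\times D.$$
Its *defect* is $e_\mu=\int\gamma(T(y),y)\,d\rho(y)$.

A *step field* $a$ takes constant values $a_{ik}$ on sets $E_i\times Q_k$ and vanishes elsewhere. Here $(E_i)$ is a finite Borel partition of $S$, and the $Q_k$ are finitely many disjoint cubes with closures in $D^\circ$. Step fields are dense in $\mathbb L$. A bounded field can be approximated by step fields with the same bound.

**Lemma 15.** *Fix a step field $a$. As $t\downarrow0$, uniformly over dual pairs,*
$$Pe=P\int\gamma\big(T(y-ta(y)),y\big)\,d\rho(y)+t\langle\alpha(\zeta),a\rangle-\frac{t^2}2\|a\|^2+o(t)\big(t+\|\alpha(\zeta)\|\big).$$

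*Proof.* With $y'=y-ta(y)$, the definitions give
$$\gamma(T(y),y)=\gamma(T(y'),y)+\big[\zeta(T(y))-\zeta(T(y'))\big]-\beta(T(y'),y).$$
We integrate this identity against $P\otimes\rho$.

By (4.3), the function $f_i=P[\mathbf 1_{E_i}\zeta\circ T]$ belongs to $H^1(D^\circ)$ and has gradient $\Lambda(\mathbf 1_{E_i}\alpha(\zeta))$. The integral of the bracket is
$$t\sum_{i,k}\int\nabla f_i(y)\cdot a_{ik}\int_0^1(\rho\mathbf 1_{Q_k})(y+sta_{ik})\,ds\,dy .$$
By continuity of translations in $L^2$, this equals $t\langle\alpha(\zeta),a\rangle+o(t)\|\alpha(\zeta)\|$.

By (4.1), the function $\Phi_i=P[\mathbf 1_{E_i}\varphi]$ satisfies $0\le\nabla^2\Phi_i\le I$ on $D^\circ$. The integral of $\beta(T(y'),y)$ is
$$t^2\sum_{i,k}\int_{Q_k}\int_0^1s\;a_{ik}\cdot\nabla^2\Phi_i(y-sta_{ik})\,a_{ik}\,ds\,d\rho(y)=\frac{t^2}2\|a\|^2+o(t^2).\qquad∎$$

The next estimate is a nonsmooth form of an inequality used by Berman (2021), following Błocki. We deduce it from Minkowski's theorem on mixed volumes.

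**Lemma 16.** *Let $\theta$ be a uniformly bounded Borel family of continuous convex functions on $D$, and let $\zeta=\theta^*-\psi$. Then the dual pair $(\theta,\zeta)$ satisfies $\|\alpha(\zeta)\|^2\le C\,Pe$, where $C$ depends only on $d$ and $\sup\rho/m$.*

*Proof.* For $s\in[0,1]$, let $\theta_s$ be the Legendre transform of $\psi+s\zeta=(1-s)\varphi^*+s\theta^*$. Truncate all epigraphs over $D$ at a common large height. The truncated epigraph of $\theta_s$ is the Minkowski combination of those of $\varphi$ and $\theta$, with weights $1-s$ and $s$. Its volume is a polynomial in $s$ of degree at most $d+1$. The same is then true of
$$Q(s)=\int_D(\theta_s-\varphi+s\,\zeta\circ T)\,dy=\int_D\sup_x\big[s\zeta(T(y))-s\zeta(x)-\beta(x,y)\big]\,dy .$$

The integrand is nonnegative, convex in $s$, and at most $2s\sup|\zeta|$, which is finite. It is $o(s)$ at each interior point where $\varphi$ is differentiable, because there $\beta(x,y)\to0$ forces $x\to T(y)$. Thus $Q(0)=Q'(0)=0$ and $\max_{[0,1]}|Q|=Q(1)$. By equivalence of norms on polynomials of bounded degree, $Q(s)\le C_ds^2Q(1)$.

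The pair $(\theta_s,s\zeta)$ therefore has mean defect at most $Cs^2Pe$. Apply Lemma 15 to it with $t=s$, drop the nonnegative first term, and let $s\to0$. We get $\langle\alpha(\zeta),a\rangle-\frac12\|a\|^2\le C\,Pe$ for every step field $a$, which proves the claim. ∎

*Extrapolated potentials.* We now construct dual pairs for which the first term in Lemma 15 is negligible. Call $\eta=(\eta_\mu)$ *polyhedral* if it is a Borel family with finitely many values, each of the form
$$\eta(x)=\max_{j\le J}(z_j\cdot x-c_j),\qquad z_j\in D.$$
Fix such an $\eta$ and a number $\lambda>0$. Put $\alpha=\lambda\,\alpha(\psi-\eta)$, $s=\lambda t$ and $y_j=(1-s)y+sz_j$. For $s\le\frac12$, define
$$\theta_t(y)=\max_j\frac{\varphi(y_j)-sc_j}{1-s},\qquad\zeta_t=\frac s{1-s}(\psi-\eta),\qquad v_t=\frac{\varphi-\theta_t}t .$$
Let $\gamma_t$ and $e_t$ be the gap and the defect of $(\theta_t,\zeta_t)$.

**Lemma 17.** *The pair $(\theta_t,\zeta_t)$ is a dual pair, and $v_t,e_t$ satisfy (5.6), (5.7) and (5.8).*

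*Proof.* If $y\in D$ or $x\in\operatorname{supp}\mu$, then $\varphi(y_j)\ge x\cdot y_j-\psi(x)$ for all $j$. This gives $\gamma_t(x,y)\ge0$. Integrating against a coupling of $\mu$ and $b$ gives (5.6).

*The bounds (5.8).* We have $|\theta_t-\varphi|+|\zeta_t|\le Ct$ on $\Omega$, so $e_t\le Ct$. Almost everywhere, $\nabla\theta_t(y)$ is one of the vectors $\nabla\varphi(y_j)$. By (F7), $\|\nabla\theta_t-\nabla\varphi\|_{L^1(\Omega)}\le Ct$. Both gradients are bounded by $R$, so the second bound follows.

For the third, let $\omega=\operatorname{diam}\partial\varphi(B(y',C|y-y'|+Ct))$ and $x_0\in\partial\varphi(y')$. Then
$$\varphi(y_j)-\varphi(y)=s\,x_0\cdot(z_j-y)+O(t\omega),$$
and the same holds with $y'$ in place of $y$. Hence $|v_t(y)-v_t(y')|\le C(\omega+|y-y'|)$, and Lemma 10 bounds $P\omega$. The same lemma shows that
$$P|\nabla v_t|\le C\qquad\text{almost everywhere on }D. \tag{5.16}$$

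*The main estimate.* Let $a$ be a step field with $\sup|a|\le\sup|\alpha|$. We claim that
$$\limsup_{t\to0}\ t^{-2}\,P\int_D\gamma_t\big(T(y-ta(y)),y\big)\,dy\le C\|a-\alpha\|, \tag{5.17}$$
with $C$ independent of $a$.

Fix $\mu$, and let $Q$ be one of the cubes of $a$, or the rest of $D^\circ$. Let $\bar a$ be the value of $a_\mu$ on $Q$. For $y\in Q$ and an index $j$, put
$$y'=y-t\bar a,\qquad x=T(y'),\qquad y^r=y'+r(y_j-y'),\qquad x^r=T(y^r).$$
For almost every $y$, we have
$$\varphi(y_j)=\varphi(y')+\int_0^1x^r\cdot(y_j-y')\,dr,\qquad-c_j\le\eta(x^r)-z_j\cdot x^r,\qquad\psi(x)=x\cdot y'-\varphi(y').$$
Substituting these into the definition of $\gamma_t$ gives
$$(1-s)\gamma_t(x,y)\le\max_j\int_0^1\Big[(t\bar a-sy)\cdot(x^r-x)+s\big(\eta(x^r)-\eta(x)\big)\Big]dr .$$

Let $g=\bar a\cdot T-\lambda(\psi-\eta)\circ T$. By (4.2), $\nabla g=A(\bar a-\alpha)$. Since $y^r\in\partial\psi(x^r)$, we have $\psi(x^r)-\psi(x)\le y^r\cdot(x^r-x)$. The last integrand is therefore at most
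$$t\,|g(y^r)-g(y')|+Ct^2\,|T(y^r)-T(y')| .$$
Bound the maximum over $j$ by a sum, integrate over $y\in Q$, and apply (F7). This gives
$$\int_Q\gamma_t(x,y)\,dy\le Ct^2\,|A(\bar a-\alpha)|\big(\{y\in D^\circ:\operatorname{dist}(y,Q)\le Ct\}\big)+Ct^3 .$$
By (4.1), $A_\mu$ does not charge the boundaries of the cubes, for almost every $\mu$. Sum over $Q$, integrate in $\mu$ and let $t\to0$. The limit superior is at most $C\int|\hat A(a-\alpha)|\,d\mathfrak m\le C\|a-\alpha\|$. This proves (5.17).

*The limits (5.7).* We have $\alpha(\zeta_t)=t\alpha/(1-s)$. Lemma 15 and (5.17), followed by $a\to\alpha$, give $Pe_t/t^2\to\frac12\|\alpha\|^2$.

For the gradients, let $y\in D$ be at distance more than $h$ from $\partial D$. The inequalities $\gamma_t(x,y\pm he_i)\ge0$ and the convexity of $\theta_t$ give
$$h\,|x_i-\partial_i\theta_t(y)|\le\gamma_t(x,y)+\theta_t(y+he_i)+\theta_t(y-he_i)-2\theta_t(y).$$
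By (F7), the second difference has integral at most $Ch^2$. The excluded boundary layer has volume at most $Ch$. Take $x=T(y-ta(y))$, integrate, optimize over $h$ and use (5.17):
$$\limsup_{t\to0}\ t^{-1}P\int_D|T(y-ta(y))-\nabla\theta_t(y)|\,dy\le C\|a-\alpha\|^{1/2}.$$
The maps $P[\mathbf 1_{E_i}T]$ are Lipschitz. So $t^{-1}P[T(y)-T(y-ta(y))]\to\Lambda a(y)$ boundedly and almost everywhere. Letting $a\to\alpha$, we get $\nabla Pv_t\to\Lambda\alpha$ in $L^1(D)$. By (5.16), the convergence also holds in $L^2$. ∎

**Lemma 18.** *The fields $\lambda\,\alpha(\psi-\eta)$, with $\lambda>0$ and $\eta$ polyhedral, are dense in $\mathbb H$.*

*Proof.* These fields form a convex cone, so their closure $\mathbb C\subset\mathbb H$ is weakly closed. By polyhedral approximation and (C), $\mathbb C$ contains $\alpha(\psi-\eta)$ for every convex test family $\eta$ with gradients in $D$.

We show that $\mathbb C=-\mathbb C$. Take $\alpha,\theta_t,\zeta_t$ as in Lemma 17, and let $\zeta_t'=\theta_t^*-\psi$. On $D$,
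$$0\le(\zeta_t-\zeta_t')(T(y))\le\gamma_t(T(y),y),$$
and the right side has mean integral $O(t^2)$. Hence $\zeta_t'\circ T/t\to\lambda(\psi-\eta)\circ T$ in $L^1(P\otimes\rho)$. Also, the pair $(\theta_t,\zeta_t')$ has mean defect $O(t^2)$. By Lemma 16, $\alpha(\zeta_t')/t$ is bounded, and by (C) it converges weakly to $\alpha$. Each $\alpha(\zeta_t')$ lies in $-\mathbb C$, so $\alpha\in-\mathbb C$.

Thus $\mathbb C$ is a linear space. Let $\zeta$ be a convex test family and let $\ell(x)=z_0\cdot x$. For small $\varepsilon>0$, the gradients of $\ell+\varepsilon\zeta$ lie in $D$. Therefore
$$\varepsilon\alpha(\zeta)=\alpha(\psi-\ell)-\alpha(\psi-\ell-\varepsilon\zeta)\in\mathbb C,$$
and $\mathbb C=\mathbb H$. ∎

*Proof of Lemma 13.* Part (b) follows from Lemmas 17 and 18. Applied with $b=\rho_t$, it gives
$$\liminf P\mathcal B(\rho_t)/t^2\ge\sup_{\alpha\in\mathbb H}\Big[\langle\alpha,u_\sigma\rangle-\tfrac12\|\alpha\|^2\Big]=\tfrac12\|\Pi u_\sigma\|^2 .$$

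For the reverse bound, let $\theta$ be the normalized Brenier potential from $\rho_t$ to $\mu$, and let $\zeta=\theta^*-\psi$. By Kantorovich duality,
$$\mathcal B(\rho_t)=\int(\varphi-\theta)\,d\rho_t-\int\zeta\,d\mu=t\int\zeta(T)\,\sigma\,dy-\int\gamma(T(y),y)\,d\rho_t(y).$$
Put $\alpha_t=\alpha(\zeta)/t\in\mathbb H$ and $d_t=Pe/t^2$. By (4.3) and $\rho_t\ge(1-Ct)\rho$,
$$0\le P\mathcal B(\rho_t)/t^2\le\langle\alpha_t,u_\sigma\rangle-(1-Ct)\,d_t .$$
Lemma 16 gives $\|\alpha_t\|^2\le Cd_t$, so $\alpha_t$ and $d_t$ are bounded. Along any sequence $t\to0$, we may assume that $\alpha_t\rightharpoonup\alpha\in\mathbb H$. By Lemma 15,
$$\liminf d_t\ge\sup_a\Big[\langle\alpha,a\rangle-\tfrac12\|a\|^2\Big]=\tfrac12\|\alpha\|^2,$$
where $a$ ranges over step fields. Hence
$$\limsup P\mathcal B(\rho_t)/t^2\le\langle\alpha,u_\sigma\rangle-\tfrac12\|\alpha\|^2\le\tfrac12\|\Pi u_\sigma\|^2.\qquad∎$$

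*Proof of Theorem 8.* Let $J_t(u)=t^{-2}[F((\mathrm{id}+tu)_\#\rho)-F(\rho)]$. The map $X\mapsto\|X\|^2-W_2(X_\#\rho,\mu)^2$ is a supremum of affine functions, indexed by the couplings of $\rho$ and $\mu$. So $\|u\|^2-J_t(u)$ is convex in $u$. By (5.2), it lies between $0$ and $\|u\|^2$. The functions $J_t$ are therefore Lipschitz on bounded sets, uniformly in $t$.

For a perturbation $\sigma$, Lemma 12 gives $\log\rho_t/t\to u_\sigma$. By (5.1) and Lemma 13(a),
$$J_t(\log\rho_t/t)=2P\mathcal B(\rho_t)/t^2\to\langle\mathcal Hu_\sigma,u_\sigma\rangle .$$
The theorem follows from the uniform Lipschitz bound and the density of the vectors $u_\sigma$. ∎

## A Background in optimal transport and real analysis

**(F1) Potentials** (Santambrogio, 2015, Chapter 1). If $\mu\in\mathcal P(\Omega)$, an optimal potential from a compactly supported measure to $\mu$ can be chosen convex and $R$-Lipschitz on $\mathbb R^d$. If the marginals converge weakly within a compact set, locally uniform limits of optimal potentials are optimal. If the source has a positive density on a convex body, the potential is unique there up to a constant. Normalized potentials then depend continuously on $\mu$, which gives the measurability used above.

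**(F2) Multi-marginal duality** (Kellerer, 1984; see also Agueh and Carlier, 2011). Given finitely many $\mu_i\in\mathcal P(\Omega)$ and positive weights $\lambda_i$ summing to one, there are random variables $X_i\sim\mu_i$ and continuous functions $\psi_i$ on $\Omega$ such that
$$\sum\lambda_i\psi_i(x_i)\ge q\Big(\sum\lambda_ix_i\Big)\qquad\text{for all }x_i\in\Omega,$$
with equality almost surely at $(X_i)$.

**(F3)** (Loeper, 2006). If $b,b'\in S_L$, then $\|b-b'\|_{-1}\le\sqrt L\,W_2(b,b')$.

**(F4)** (Peyre, 2018). Let $b_0,b_1$ be bounded probability densities on $D$, with $b_0\ge c\rho$. Then
$$W_2(b_0,b_1)\le2c^{-1/2}\|U(b_1)-U(b_0)\|.$$
The factor $2$ can be dropped if also $b_1\ge c\rho$. Both bounds follow from the Benamou–Brenier formula along the linear interpolation, with flux $\rho\,(U(b_1)-U(b_0))$.

**(F5) Extension.** Let $\sigma$ be a bounded function with zero integral, supported in a convex body $E$. Then $|\int g\,\sigma|\le C_E\|\nabla g\|_{L^2(E)}\|\sigma\|_{-1}$ for all $g\in H^1(E^\circ)$. This follows from the Poincaré inequality and the Sobolev extension theorem.

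**(F6) Maximal functions and Whitney balls** (Stein, 1970; Acerbi and Fusco, 1984). For $f\in C_c^\infty(\mathbb R^d)$, the maximal function $H$ of $|\nabla f|$ is bounded, lower semicontinuous, and tends to zero at infinity. It satisfies
$$\|H\|_{L^2}\le C_d\|\nabla f\|_{L^2},\qquad|f(y)-f(y')|\le C_d|y-y'|\,(H(y)+H(y')).$$
Every bounded open set $O$ is covered by closed balls $B_l$ of radii $r_l$, with overlap at most $C_d$, such that $r_l\le\operatorname{dist}(\cdot,O^c)\le C_dr_l$ on $2B_l$. There is a subordinate partition of unity whose elements are $C_d/r_l$-Lipschitz.

**(F7) Functions of bounded variation** (Ambrosio et al., 2000). If $\varphi$ is convex and $R$-Lipschitz on a convex body $E$, then $|\nabla^2\varphi|(E^\circ)\le C_ER$. Let $g\in BV(O)$ with $O$ open. Let $\Phi_r=(1-r)\Phi_0+r\Phi_1$ be maps of the form $y\mapsto cy+z$ with $c\ge\frac12$, sending a Borel set $Q$ into $O$ for all $r\in[0,1]$. Then
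$$\int_Q|g\circ\Phi_1-g\circ\Phi_0|\,dy\le2^d\sup_Q|\Phi_1-\Phi_0|\int_0^1|\nabla g|(\Phi_r(Q))\,dr .$$
This is immediate for smooth $g$. It extends by mollification when $Q$ is compact, and then by inner regularity.
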